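\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\bk}{\mathbf k}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Edge statistics for singular values of deep linear networks with general architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random linear networks on directed acyclic graphs. The model contains products of rectangular, banded and sparse matrices, and products with skip connections. We define its depth-to-width ratio (DWR) as the expected number of neurons shared by two independent input--output paths. For independent symmetric sub-Gaussian weights, real or complex, and under three regularity conditions on the architecture, we prove that the largest singular values have Airy statistics whenever the DWR tends to zero, at any rate. The edge is given by a min--max formula. For Gaussian weights the conclusion fails when the DWR tends to a small positive constant. As an application, a product of $M\to\infty$ periodic band matrices of size $n$ and bandwidth $W$ has Tracy--Widom fluctuations if $C(n/W)^2\le M\ll n$.
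\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}
Two classical limit laws compete in a product of random matrices. Long products of matrices of fixed size obey central limit theorems, as Furstenberg and Kesten \cite{FK60} showed, whereas the norm of one large matrix follows a Tracy--Widom law \cite{TW94,Joh01}. For a product $X_M\cdots X_1$ of complex Ginibre matrices of sizes $N_j\times N_{j-1}$, the competition is decided by the depth-to-width ratio
\begin{equation}\label{chain}
\sum_{j=0}^M\frac1{N_j}.
\end{equation}
Liu, Wang and Wang \cite{LWW23} proved this for square factors, and Akemann, Burda and Kieburg \cite{ABK19} found the transition independently. The critical rectangular case is also in \cite{LWW23}, and Gu \cite{Gu25} treated the other two rectangular cases. For large widths the picture is as follows.
\begin{itemize}
\item {\bf Low DWR:} the largest singular values have Airy statistics.
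\item {\bf Moderate DWR:} they are described by a one-parameter family of critical kernels.
\item {\bf High DWR:} their logarithms separate and become Gaussian.
\end{itemize}
There are related results for truncated unitary factors \cite{GL25} and, at moderate DWR, for unitarily invariant factors \cite{Ahn22}. The GOE Airy limit for real Ginibre factors was obtained recently in \cite{GOE26}.

One motivation in \cite{Gu25} is the stability of deep networks, where \eqref{chain} also controls the fluctuations of gradients \cite{HN20}. A product of Ginibre matrices describes only one architecture, a chain of fully connected layers. With branches, skip connections or local connectivity, the input--output map is a sum of products that share their factors. The known determinantal formulas do not apply to it, and it is not evident what should replace \eqref{chain}. The top singular value of a sum of independent products was studied in \cite{HH26}. Edge statistics for a single matrix with a variance profile were studied in \cite{Sod10,LZ25}.

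In this paper we identify the DWR of a general feed-forward architecture. For regular architectures we prove Airy statistics in the whole low-DWR regime, for real and complex weights that need not be Gaussian.

\subsection{Main results}
A \emph{network} is a finite directed acyclic graph with node set $\cV$ and no isolated nodes. A node $v$ consists of $N_v\ge1$ \emph{neurons}. An edge $u\to v$ carries a variance $a_{uv}>0$ and an $N_v\times N_u$ random matrix $X_{vu}$. We put $a_{uv}=0$ when there is no edge. Signals propagate by
\[
\mathbf h_v=\sum_u\sqrt{a_{uv}}\,X_{vu}\mathbf h_u ,
\]
and $Y$ is the linear map from the signals at the sources to those at the sinks. The eigenvalues of $S=Y^*Y$ are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Taking all $N_v=1$ allows an arbitrary pattern of connections and variances.

Throughout, the entries $\xi$ of the matrices $X_{vu}$ are independent, and for a fixed $L\ge1$
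\begin{equation}\label{weights}
\xi\overset d=-\xi,\qquad \E|\xi|^2=1,\qquad \E|\xi|^{2j}\le L^{j-1}(2j-1)!!\quad(j\ge1).
\end{equation}
They are either all real ($\beta=1$), or all complex with $\E\xi^2=0$ ($\beta=2$). Gaussian, uniform and sign weights are included.

A \emph{path} $\pi$ is a directed path from a source to a sink. Its weight is $w(\pi)=\prod_{v\in\pi}N_v\prod_{(u,v)\in\pi}a_{uv}$, so that $\sum_\pi w(\pi)=\E\tr S$. Let $\mu$ be the probability measure proportional to $w$, and put
\[
p_v=\mu(v\in\pi),\qquad p_{uv}=\mu(u,v\in\pi),\qquad p_{v|u}=p_{uv}/p_u,\qquad p_{v|*}=p_v .
\]
The symbol $*$ stands for no conditioning. We define the DWR by
\begin{equation}\label{dwr}
\Delta=\sum_{v\in\cV}\frac{p_v^2}{N_v}.
\end{equation}
If two independent paths each choose a uniform neuron in every node they visit, then $\Delta$ is the expected number of neurons they share. For a chain it equals \eqref{chain}. The numbers $m_v=p_v^2/(N_v\Delta)$ form a probability measure $m$ on $\cV$. Put
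\[
\kappa_{uv}=m_um_v\frac{p_{uv}}{p_up_v}\quad(u\neq v),\qquad \kappa_{vv}=0 .
\]
We consider sequences of networks and suppress the index. A sequence is \emph{regular} if the following hold for some constant $K\ge1$.
\begin{itemize}
\item[(A1)] For every path $\pi$ and every $u\in\cV\cup\{*\}$, we have $\sum_{v\in\pi,\,v\ne u}p_{v|u}/N_v\le K\Delta$.
\item[(A2)] We have $p_v/N_v=o(\Delta)$ uniformly over the \emph{narrow} nodes, those with $N_v<1/(K\Delta)$.
\item[(A3)] For every $\delta>0$ there is $\eta>0$ such that, in all but finitely many networks, $\sum_{u\in A,\,v\in A'}\kappa_{uv}\ge\eta$ whenever $A\cup A'=\cV$ and $m(A),m(A')\ge\delta$. The two sets may overlap.
\end{itemize}
Condition (A1) says that the worst-case overlap is comparable to the average one. Condition (A2) excludes isolated heavy neurons, which can create outliers. Condition (A3) excludes networks that split into two nearly independent parts, and networks in which a single node carries almost all of $\Delta$.

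To define the centering and the scale, take $\zeta>0$ and $\gamma\in[1,\infty)^{\cV}$, and consider the measure $\nu(\pi)=\zeta w(\pi)\prod_{v\in\pi}\gamma_v$. Write $\nu_v=\nu(v\in\pi)$ and $\nu_{uv}=\nu(u,v\in\pi)$. Let $1/\lambda$ be the supremum of the $\zeta$ for which the system
\begin{equation}\label{system}
N_v(\gamma_v-1)=\nu_v,\qquad v\in\cV,
\end{equation}
has a solution. Equivalently,
\begin{equation}\label{edge}
\lambda=\inf_{\gamma\in(1,\infty)^{\cV}}\ \max_{v\in\cV}\ \frac{\sum_{\pi\ni v}w(\pi)\prod_{u\in\pi}\gamma_u}{N_v(\gamma_v-1)} .
\end{equation}
Under the hypotheses of Theorem \ref{main}, Lemma \ref{bounded} shows that \eqref{system} has a smallest solution at $\zeta=1/\lambda$. It also shows that, for this solution, the equations $N_v\varphi_v=\sum_{u\ne v}\nu_{uv}\varphi_u$ have a nonzero solution $\varphi\ge0$, unique up to scale. Set
\begin{equation}\label{rho}
\Phi(\pi)=\sum_{v\in\pi}\varphi_v,\qquad
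\Psi(\pi)=\sum_{u,v\in\pi,\ u\ne v}\varphi_u\varphi_v,\qquad
\rho^3=\frac{2\big(\int\Phi\,d\nu\big)^3}{\int\Phi\Psi\,d\nu}.
\end{equation}
Finally, let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_\beta$ point process. Thus $\mathfrak a_1$ has the GOE or GUE Tracy--Widom law.

\begin{theorem}[{\bf Airy edge statistics}]\label{main}
Consider a regular sequence of networks with weights satisfying \eqref{weights}, and suppose that $\Delta\to0$. Then $\lambda\asymp\Delta\,\E\tr S$ and $\rho\asymp\Delta^{-2/3}$, and for every fixed $k$
\begin{equation}\label{limit}
\Big(\rho\log\frac{\lambda_1}\lambda,\dots,\rho\log\frac{\lambda_k}\lambda\Big)\ \xrightarrow{\ d\ }\ (\mathfrak a_1,\dots,\mathfrak a_k).
\end{equation}
\end{theorem}

The theorem places no bound on the depth or on the number of nodes, and $\Delta$ may tend to zero arbitrarily slowly. It is not enough for $\Delta$ to be small.

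\begin{theorem}[{\bf Sharpness}]\label{sharp}
Suppose that the weights are Gaussian, that {\rm(A1)} holds, and that $\Delta\to\Delta_0\in(0,1/(24K))$. Then $\liminf\mathbb P(\lambda_j\le\lambda_1/2)>0$ for some fixed $j$. In particular, no centering and no scale $\rho\to\infty$ give \eqref{limit} for all $k$.
\end{theorem}

\begin{theorem}[{\bf Three architectures}]\label{examples}
For weights satisfying \eqref{weights}, the limit \eqref{limit} holds in each of the following cases.
\begin{itemize}
\item[(i)] \emph{Skip connections.} The nodes are $0,\dots,M$, and $a_{ij}=q(j-i)/N_j$ for $i<j$. Here $q$ is a fixed probability on $\{1,2,\dots\}$ with finite mean and $q(1)>0$. The widths satisfy $\sum_jN_j^{-1}\to0$ and $\limsup\,(\max_jN_j^{-1})/\sum_jN_j^{-1}<1$.
\item[(ii)] \emph{Variance profiles.} The map $Y$ is a product of $M$ independent $n\times n$ matrices whose entries have variances given by a doubly stochastic matrix $P$. We assume that $M\to\infty$ and
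\[
10\,\mathfrak t\le M=o(n),\qquad\text{where}\quad \mathfrak t=\sum_{j\ge1}\max_{x,y}|nP^j(x,y)-1| .
\]
In this case $\lambda=(M+1)^{M+1}/M^M$ and $\rho^3=2(M+1)n^2/M^3$.
\item[(iii)] \emph{Local connectivity, input at one site.} Fix $D\ge1$, and let $M\ge2$ and $Q\ge\sqrt M$. The nodes are $(0,0)$ and $(j,x)$ with $1\le j\le M$ and $x\in(\mathbb Z/Q\mathbb Z)^D$. All have width $N$. The edge $(j,x)\to(j+1,y)$ has variance $q(y-x)/N$, where $q$ is the probability proportional to $e^{-|x|^2/2}$ on $\mathbb Z^D$, wrapped onto the torus. We assume that $N\to\infty$, that $M=o(N^2)$ if $D=1$, and that $\log M=o(N)$ if $D=2$. For $D\ge3$ the depth is unrestricted.
\end{itemize}
\end{theorem}

For the uniform periodic band of width $W$, the Fourier expansion of $P^j$ gives $\mathfrak t\le C(n/W)^2$. The range of depths in (ii) is then nonempty as soon as $W\gg n^{1/2}$. For a single Hermitian band matrix, by comparison, the Tracy--Widom threshold is $n^{5/6}$ \cite{Sod10}. For a $d$-regular graph whose other adjacency eigenvalues are $O(\sqrt d)$, one has $\mathfrak t\le Cn/d$ for large $d$. So (ii) applies to long products of sparse matrices with any diverging degree. In (iii), Airy statistics persist at depths far beyond the number $N$ of channels.

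For a chain with unit variances, \eqref{system} gives $\gamma_j=1+z/N_j$. At the edge, $\sum_j(N_j+z)^{-1}=1/z$ and $\varphi_j=(N_j+z)^{-1}$, so
\[
\lambda=\frac1z\prod_j(N_j+z),\qquad \rho=2^{1/3}\Big(\frac1{z^2}-\sum_j\frac1{(N_j+z)^2}\Big)^{-1/3}.
\]
These are the constants of \cite{Gu25}. The prefactor is printed there as $2^{-1/3}$, while $2^{1/3}$ agrees with \cite{LWW23} and with the Wishart case.

We do not claim that regularity is necessary. For example, \cite{Gu25} allows one layer to carry almost all of $\Delta$, which (A3) excludes. Our model does not include shared weights, deterministic identity shortcuts or nonlinear activations.

The proof uses high moments, following Soshnikov \cite{Sos99}. It reduces maps to trivalent diagrams, as in \cite{Oko00,FS10,Sod10}. Formula \eqref{edge} is of the type found by Lehner \cite{Leh99}, and the matrix $B$ below plays the role of the stability operator in \cite{AEK19}. The new task is to control this expansion uniformly over architectures. We do so by interpreting each diagram as a pattern of collisions between paths.

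\section{Proofs of Theorems \ref{main}, \ref{sharp} and \ref{examples}}
Rescaling the edges that leave the sources, we assume that $w=\mu$, that is, $\E\tr S=1$. We order the nodes so that edges increase, and place $*$ first. Constants $C,c>0$ may depend on $K$, $L$, the function $\delta\mapsto\eta$, and parameters declared fixed. Estimates are asserted for all but finitely many networks.

The measures $\mu$ and $\nu$ are Markov: given $v\in\pi$, the parts of $\pi$ before and after $v$ are independent. Condition (A1), and its average over $\pi\sim\mu(\,\cdot\mid u'\in\pi)$, give
\begin{equation}\label{overlap}
\frac{p_{v|u}}{N_v}\le K\Delta\quad(v\ne u),\qquad \sum_{v\ne u}\frac{p_{v|u}\,p_{v|u'}}{N_v}\le K\Delta
\end{equation}
for $u,u'\in\cV\cup\{*\}$. We shall also use Khas'minskii's expansion \cite{Kha59}. For $t_v\ge0$,
\begin{equation}\label{khas}
\E_\mu\Big[\prod_{v\in\pi,\,v>u}(1+t_v)\ \Big|\ u\in\pi\Big]=\sum_{j\ge0}\ \sum_{u=v_0<v_1<\dots<v_j}\ \prod_{i=1}^jp_{v_i|v_{i-1}}t_{v_i}.
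\end{equation}
This is at most $2$ if $\sum_{v\ne u'}p_{v|u'}t_v\le1/2$ for all $u'$. There is a similar expansion for the nodes $v<u$.

Iterating \eqref{system} from $\gamma\equiv1$ produces its unique formal power series solution $\gamma(\zeta)$, which has nonnegative coefficients. The iteration stays below every $\gamma$ satisfying $N_v(\gamma_v-1)\ge\nu_v$ for all $v$. Hence the radius of convergence is $\zeta_c=1/\lambda$, formula \eqref{edge} holds, and the series gives the smallest solution wherever a solution exists. From now on $\gamma=\gamma(\zeta)$. Let $z$ be the total mass of $\nu$, and put
\[
f_v=1-\frac1{\gamma_v},\qquad B_{uv}=\frac{\nu_{uv}}{\sqrt{N_uN_v}}\,\mathbf 1_{u\ne v},\qquad\theta=\|B\| .
\]

\subsection{Proof of Theorem \ref{main}}
We first prove the theorem using five lemmas, and then prove the lemmas. The first two describe the solution of \eqref{system}.

\begin{lemma}\label{bounded}
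We have $\zeta_c\asymp1/\Delta$, and $\prod_{v\in\pi}\gamma_v\le C$ for all $\pi$ and all $\zeta\le\zeta_c$. At $\zeta_c$ the largest eigenvalue of $B$ is $1$, and the second largest is at most $1-c$.
\end{lemma}

Normalize $\varphi$ so that $\phi_v=\sqrt{N_v}\,\varphi_v$ is a unit vector. With $\nu$ taken at $\zeta_c$, put
\[
\alpha=\int\Phi\,d\nu,\qquad\sigma=\int\Phi\Psi\,d\nu,\qquad\eps=(\sigma/2)^{2/3}.
\]

\begin{lemma}\label{root}
We have $\rho\asymp\Delta^{-2/3}$ and $\eps\asymp\Delta^{1/3}$. For $\zeta=\zeta_ce^{-\tau}$, uniformly in $0<\tau\le1$ and in $\pi$,
\begin{equation}\label{slow}
1-\theta\asymp\sqrt\tau,\qquad\prod_{v\in\pi}\frac{\gamma_v(\zeta_c)}{\gamma_v(\zeta)}=1+O(\sqrt\tau).
\end{equation}
If $\tau=s/\rho$ with $s>0$ fixed, then $1-\theta\sim2\eps\sqrt s$ and $z(\zeta_c)-z(\zeta)\sim\rho\sqrt s$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
The orders of $\lambda$ and $\rho$ are given by these lemmas. In Steps 1--3 the weights are Gaussian.

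\medskip\noindent{\bf Step 1: Expansion in maps.}
The trace $\tr S^k$ is a sum over closed walks on neurons that go up from a source to a sink and back down to a source, $k$ times. For $\bk=(k_1,\dots,k_r)$, Wick's formula expresses $\E\prod_l\tr S^{k_l}$ as a sum over pairings of the steps of $r$ such walks. Gluing $r$ polygons according to the pairing gives a map with $r$ numbered and oriented faces.

The edges of this map are directed and its vertices are labelled by nodes. All half-edges are outgoing at a vertex labelled by a source, and all are incoming at a vertex labelled by a sink. Around any other vertex the two directions alternate. Face $l$ has $k_l$ source corners, one of which is its root, and $k_l$ sink corners. The weight of the map is $\prod_{\rm vertices}N_v\prod_{\rm edges}a_{uv}$, where $N_v$ counts the choices of a neuron. For $\beta=1$ all such maps occur. For $\beta=2$ the two sides of each edge must run in opposite directions.

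The \emph{excess} of a map with $E$ edges and $V$ vertices is $d=E-V$. Let $\mathcal W_d(\bk)$ be the total weight of the connected maps of excess $d\ge-1$. Then $\sum_d\mathcal W_d(\bk)$ is the joint cumulant of the traces. With $|\bk|=\sum_lk_l$, define
\[
\Lambda_d=\rho^{-r}\sum_{\bk}\mathcal W_d(\bk)\lambda^{-|\bk|}\delta_{\bk/\rho},\qquad
F_d=\sum_{\bk}\mathcal W_d(\bk)\prod_l\frac{\zeta_l^{k_l}}{k_l}.
\]
At $\zeta_l=\zeta_ce^{-s_l/\rho}$, the function $F_d$ is the Laplace transform of $\Lambda_d(dt)/\prod_lt_l$. It counts unrooted maps with the factor $1/|{\rm Aut}|$ and with a factor $\sqrt{\zeta_l}$ for each source or sink corner of face $l$. We call a limit \emph{universal} if it does not depend on the sequence of networks.

We first sum over hanging trees. In a face with parameter $\zeta$, let $x_v$ be the generating function of trees attached to a vertex labelled $v$ by an incoming half-edge. Define $y_v$ likewise for an outgoing half-edge. At a source put $x_v=\sqrt\zeta$, and at a sink put $y_v=\sqrt\zeta$. The factors $x_v$ and $y_v$ alternate inside a corner. So the total weight of a corner filled with trees is
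\begin{equation}\label{corner}
\frac{x_v}{1-x_vy_v},\qquad \frac{y_v}{1-x_vy_v},\qquad \frac1{1-x_vy_v},
\end{equation}
according as its two sides are both outgoing, both incoming, or mixed. Writing $\tilde\gamma_v=(1-x_vy_v)^{-1}$, we get
\[
x_v=\sum_ua_{uv}N_u\tilde\gamma_ux_u\quad(v\text{ not a source}),\qquad
y_u=\sum_va_{uv}N_v\tilde\gamma_vy_v\quad(u\text{ not a sink}).
\]
Iterating these relations shows that $\tilde\gamma$ solves \eqref{system}. Thus $\tilde\gamma=\gamma$ and $x_vy_v=f_v$. For $u<v$, let $G_{uv}$ be the sum over directed routes from $u$ to $v$ of the product of the edge variances and of $N_{u'}\gamma_{u'}$ over the interior nodes $u'$. Put $G_{uv}=0$ otherwise. Then
\begin{equation}\label{nu}
\nu_v=N_v\gamma_vx_vy_v,\qquad \nu_{uv}=N_u\gamma_ux_u\,G_{uv}\,N_v\gamma_vy_v\quad(u<v).
\end{equation}

If $d\ge1$, deleting the hanging trees and suppressing the vertices of degree two leaves the \emph{skeleton} $\cS$. Its degrees are at least three. So it has at most $3d$ edges, with equality exactly when it is trivalent.

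The \emph{state} of a half-edge at a vertex labelled $v$ is $(v,+)$ if it is outgoing and $(v,-)$ if it is incoming. Let $\cA$ and $\cG$ be the symmetric matrices on states whose entries between $(u,+)$ and $(v,-)$ are $a_{uv}$ and $G_{uv}$ respectively. Their entries between equal signs are zero. Consider a skeleton edge whose sides lie in faces with parameters $\zeta,\zeta'$, and use primes for quantities at $\zeta'$. By \eqref{corner}, the strings of vertices that can replace this edge have total weight
\begin{equation}\label{prop}
\cP=\sum_{\ell\ge0}\cA(\cD\cA)^\ell,\qquad
\cD=\bigoplus_vN_v\gamma_v\gamma_v'\begin{pmatrix}x_vx_v'&1\\1&y_vy_v'\end{pmatrix}.
\end{equation}
Therefore, for $d\ge1$,
\begin{equation}\label{skeleton}
F_d=\sum_{\cS}\frac1{|{\rm Aut}\,\cS|}\sum\ \prod_{\rm vertices}N_v\prod_{\rm corners}\big(\text{weight \eqref{corner}}\big)\prod_{\rm edges}\cP(\omega,\omega').
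\end{equation}
The inner sum is over the labels of the vertices of $\cS$ and the directions of its half-edges, and $\omega,\omega'$ are the states at the two ends of an edge.

In the next two lemmas, $\cG$, $x$, $y$, $\gamma$ and the corner weights are evaluated at $\zeta_c$. Put $g(v,+)=y_v$ and $g(v,-)=x_v$. Matrix estimates are entrywise.

\begin{lemma}\label{propagator}
If $\zeta=\zeta'=\zeta_ce^{-\tau}$ with $0<\tau\le1$, then
\begin{equation}\label{Pbound}
\cP\le\cG+C\Delta\tau^{-1/2}gg^T .
\end{equation}
If $\zeta=\zeta_ce^{-s/\rho}$ and $\zeta'=\zeta_ce^{-s'/\rho}$ with $s,s'>0$ fixed, then
\begin{align}
\cP&=\frac{1+o(1)}{\eps(\sqrt s+\sqrt{s'})}\,\chi\chi^T+O(\cG+\Delta gg^T),\label{Pasym}\\
\sum_{\ell\ge1}\frac{\tr(\cA\cD)^\ell}{\ell}&=b_0-\log(\sqrt s+\sqrt{s'})+o(1).\label{cycle}
\end{align}
The number $b_0$ and the vector $\chi$ depend on the network but not on $s,s'$. Moreover $0\le\chi\le C\sqrt\Delta\,g$, and with $\chi_\pm=\chi(v,\pm)$,
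\begin{equation}\label{cubic}
\sum_vN_v\gamma_v^3\big(x_v^3\chi_+^3+3x_v\chi_+^2\chi_-+3y_v\chi_+\chi_-^2+y_v^3\chi_-^3\big)=\eps^{3/2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{collision}
Consider a graph with $V$ vertices and $E$ edges in which, at every vertex, the sides of the half-edges are paired into corners. Fix the directions of the half-edges, and assume that every vertex has two half-edges with the same direction. Put the kernel $\cG$ on a set $J$ of edges and $gg^T$ on the others. Then the sum over labels of the product of the vertex factors $N_v$, the corner weights and the kernels is at most $C^E\Delta^{|J|-V}$.
\end{lemma}

\medskip\noindent{\bf Step 2: Asymptotics at fixed excess.}
Fix $r$, $d$ and $s_1,\dots,s_r>0$, and take $\zeta_l=\zeta_ce^{-s_l/\rho}$. By \eqref{slow}, the quantities $x_v,y_v,\gamma_v$, and hence the corner weights, are $1+O(\eps)$ times their critical values.

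Let $d\ge1$, and insert \eqref{Pasym} into \eqref{skeleton}. By Lemma \ref{collision}, a term in which $E'$ edges carry the main part of \eqref{Pasym} is $O(\Delta^d\eps^{-E'})=O(\eps^{3d-E'})$. So only trivalent skeletons with the main part on every edge survive. For these the sum over labels factorizes. Each of the $2d$ vertices contributes \eqref{cubic}, and the powers of $\eps$ cancel. Hence
\[
F_d\longrightarrow\sum_{\cS\ {\rm trivalent}}\frac1{|{\rm Aut}\,\cS|}\prod_{\rm edges}\frac1{\sqrt{s_l}+\sqrt{s_{l'}}},
\]
where $l,l'$ are the faces on the two sides of an edge. For $\beta=2$ this is Kontsevich's sum \cite{Kon92}.

If $d=0$, deleting the trees leaves a cycle. It forms an annulus ($r=2$) or, when $\beta=1$, possibly a M\"obius band ($r=1$). Accordingly, $F_0$ is the series \eqref{cycle} multiplied by $2/\beta$ or by $1/2$. Subtracting its value at $(s_l+1)_l$ removes $b_0$. So the Laplace transform of $(1-e^{-\sum t_l})\Lambda_0(dt)/\prod t_l$ has a universal limit.

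If $d=-1$, then $r=1$ and the map is a tree rooted at a source corner. Thus
\begin{equation}\label{trees}
\sum_k\mathcal W_{-1}(k)\zeta^k=\sum_{v\ {\rm source}}N_v(\gamma_v-1)=z(\zeta).
\end{equation}
By Lemma \ref{root}, the Laplace transform of $(1-e^{-t})\Lambda_{-1}(dt)$ tends to $\sqrt{s+1}-\sqrt s$.

All these measures are positive. By the continuity theorem for Laplace transforms, each $\Lambda_d$ converges vaguely on $(0,\infty)^r$ to a universal limit.

\medskip\noindent{\bf Step 3: Negligible contributions.}
There are at most $(Cd)^d$ skeletons of excess $d\ge1$. To see this, order the half-edges around each vertex and choose a spanning tree. The tree with the $2(d+1)$ remaining half-edges attached is a plane tree of size $O(d)$ with some distinguished leaves. There are at most $C^d$ such trees and $(2d+1)!!$ pairings of the distinguished leaves. The twists of the edges and the numbering and orientation of the faces give at most $C^d$ further choices.

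Fix $T>0$. For $1\le d\le2\rho$, use \eqref{Pbound} with $\tau=d/(2\rho)$ in every face. Lemma \ref{collision} and $\Delta\rho^{3/2}\asymp1$ give
\begin{equation}\label{tail}
\Lambda_d\big((0,T]^r\big)\le T^re^{rTd/2}(Cd)^d\Delta^d(2\rho/d)^{3d/2}\le(C/\sqrt d)^d .
\end{equation}
This is summable in $d$.

A deep network also has maps of much larger excess. To bound them, label the vertices by neurons, so that a map has weight $\prod a$, the product of the variances of its edges. Let $V^*$ be the number of distinct neurons used. Let ${\rm rep}$ be $E$ minus the number of distinct connections between neurons that are used.

\begin{lemma}\label{large}
Fix $r$ and $T$, and let $|\bk|\le T\rho$. The sum of $\lambda^{-|\bk|}L^{\rm rep}\prod a$ over all neuron-labelled maps for $\beta=1$ with $E-V^*>\rho$, connected or not, is at most $(C\eps)^\rho$.
\end{lemma}

Since $E-V^*\ge d$, this bounds all the terms with $d>\rho$. With \eqref{tail} and Step 2, it shows that $\sum_d\Lambda_d$ has a universal vague limit. Put $\xi_j=\rho\log(\lambda_j/\lambda)$ and
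\[
\mathcal M(t)=\E\prod_{l=1}^r\sum_je^{t_l\xi_j},\qquad t\in(0,\infty)^r .
\]
Moments are sums of products of cumulants. Therefore
\begin{equation}\label{vague}
\rho^{-r}\sum_{\bk}\mathcal M(\bk/\rho)\,\delta_{\bk/\rho}\quad\text{has a universal vague limit on }(0,\infty)^r .
\end{equation}

\medskip\noindent{\bf Step 4: Non-Gaussian weights.}
We show that \eqref{vague} holds with the same limit under \eqref{weights}. By symmetry, only walks that use every connection an even number of times contribute. If no connection is used more than twice, the expectation equals the Gaussian one. A connection used $2j$ times contributes a moment bounded by $L^{j-1}$ times the number of pairings of these steps. Hence $\E\prod_l\tr S^{k_l}$ differs from its Gaussian value by at most
\[
2\sum L^{\rm rep}\prod a ,
\]
where the sum is over the neuron-labelled maps for $\beta=1$ with ${\rm rep}\ge1$. By Lemma \ref{large} we may assume that $E-V^*\le\rho$.

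In such a map, \emph{mark} every edge whose connection is also used by another edge. Merge the tails of the edges that use the same connection, and merge their heads. The pairing of steps is unchanged, so no information is lost. The marked edges now form bundles of at least two parallel edges with the same direction. Every component of the merged graph has excess at most $\rho+r\le2\rho$.

Bound $L^{\rm rep}$ by one factor $L$ for each marked edge, and sum freely over the neuron labels of the merged graph. For each partition of the faces into components, the resulting bound factorizes. Components without marks give measures of locally bounded mass, by Steps 2 and 3 with $\beta=1$. It remains to show that components with marks give measures that tend vaguely to zero.

Form the skeleton of such a component by deleting hanging trees and suppressing those vertices of degree two that meet no marked edge. Suppose that it has $E_1$ marked and $E_0$ unmarked edges. Let $V_1$ of its vertices meet a marked edge, and let $V_0$ be the number of the others. Then $V_1\le E_1$. If $E_0\ge1$, some unmarked half-edge lies at one of the $V_1$ vertices, so $3V_0\le2E_0-1$. Keeping only one edge of each bundle leaves the graph connected. These facts give
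\[
E_0\le\max(3d-1,0),\qquad 2\le E_1\le2(d+1).
\]
For $d\ge1$ there are again at most $(Cd)^d$ skeletons. Indeed, in the encoding of Step 3, list the merged vertices one after another, and use $O(d)$ more bits to record the marks and where each list begins.

The hanging trees and strings are summed as in Step 1. A marked edge has weight $La_{uv}\le LG_{uv}$, and both ends of a bundle have two half-edges with the same direction. So Lemma \ref{collision} applies with the marked edges included in $J$, and \eqref{tail} remains valid. For fixed $d\ge1$, the generating function at $\tau=1/\rho$ is $O(\Delta^d\eps^{-E_0})=O(\eps)$.

If $d=0$, the skeleton is a single double edge. Its generating function at $\zeta_c$ is $O(1)$ by Lemma \ref{collision}. By \eqref{slow} it changes by $O(\eps)$ when every $\zeta_l$ is replaced by $\zeta_ce^{-1/\rho}$. So the corresponding measure has mass $O(\eps)$ on compact subsets of the open orthant. Dominated convergence in $d$ now proves \eqref{vague}.

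\medskip\noindent{\bf Step 5: From moments to eigenvalues.}
The function $\mathcal M$ is nonnegative and convex. Its value at a point of $\rho^{-1}\mathbb Z^r$ is at most its average over a lattice box centered there. By \eqref{vague} and convexity, the functions $\mathcal M$ are locally uniformly bounded, and hence locally uniformly Lipschitz. It follows that $\mathcal M(t)$ has a universal limit for every $t\in(0,\infty)^r$.

By the continuity theorem for moment generating functions, the finite measures $\E(\sum_je^{\xi_j}\delta_{\xi_j})^{\otimes r}$ have universal weak limits. So the joint moments of the statistics $\sum_j\psi(\xi_j)$ have universal limits, for bounded continuous $\psi$ with support bounded below.

To identify them, take one $N\times N$ Gaussian matrix. This is a regular sequence of networks, with $\rho=(2N)^{2/3}$ and, before normalization, $\lambda=4N$. For it, \eqref{limit} is the known joint convergence of the variables $(\lambda_j-4N)/(2^{4/3}N^{1/3})$, $j\le k$, to $\mathfrak a_j$ \cite{Joh01,Sos02}. The bounds on higher moments give uniform integrability. The universal limits are therefore the joint moments of the variables $\sum_j\psi(\mathfrak a_j)$.

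These variables have exponential moments. For $\beta=2$, the number of points in a right half-line is a sum of independent Bernoulli variables with finite mean. For $\beta=1$, every second point in the union of two independent Airy$_1$ processes forms an Airy$_2$ process \cite{FR01}, which gives the same conclusion. The method of moments now yields joint convergence in law of all the statistics $\sum_j\psi(\xi_j)$. This implies \eqref{limit}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bounded}]
By (A1), the vector $\gamma_v=1+p_v/(N_vK\Delta)$ has entries at most $2$ and products along paths at most $e$. It satisfies $N_v(\gamma_v-1)\ge\nu_v$ when $\zeta\le1/(eK\Delta)$. Hence $\zeta_c\ge1/(eK\Delta)$, and all $\gamma_v(\zeta)\le2$ in that range.

Let $0<\zeta<\zeta_c$, and write a dot for $\zeta\,d/d\zeta$. Differentiating \eqref{system} gives
\begin{equation}\label{linear}
h=b+Bh,\qquad\text{where}\quad h_v=\sqrt{N_v}\,\dot\gamma_v/\gamma_v,\quad b_v=\nu_v/\sqrt{N_v}.
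\end{equation}
Since $h\ge b>0$, this implies $\theta<1$. We turn this stability property into a bound on the solution, as one does for elliptic equations \cite{CR75}. We have $B_{uv}\sqrt{m_um_v}\ge\zeta\Delta\gamma_u\kappa_{uv}$, and so
\begin{equation}\label{test}
1>\theta\ge\langle\sqrt m,B\sqrt m\rangle\ge\zeta\Delta\sum_{u,v}\gamma_u\kappa_{uv}.
\end{equation}
Condition (A3) with $A=A'=\cV$ gives $\zeta_c\le C/\Delta$.

Next, test $B$ against the vector $(\sqrt{N_v}f_v)$. With $F(\pi)=\sum_{v\in\pi}f_v$ and $\nu_v=N_v\gamma_vf_v$, we get
\[
\int F^2d\nu\le\sum_v(N_v+\nu_v)f_v^2=\sum_vN_v\gamma_vf_v^2=\int F\,d\nu .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{energy}
\sum_vN_v\gamma_vf_v^2=\sum_v\nu_vf_v\le z .
\end{equation}
Put $\Gamma=\max_v\gamma_v$. Then $\log\gamma_v\le(1+\log\Gamma)f_v$. Jensen's inequality, applied to $\zeta=\int\prod_{v\in\pi}\gamma_v^{-1}d\nu$, therefore gives $z\le e\zeta\Gamma$.

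Let $R_u=\E_\mu[\prod_{v\in\pi\setminus u}\gamma_v\mid u\in\pi]$, so that $f_u=\zeta R_up_u/N_u$. Apply Jensen's inequality under $\nu(\,\cdot\mid u\in\pi)$. Then use $\|B\|\le1$, the inequality $\log^2\gamma_v\le\gamma_vf_v^2$, and \eqref{energy}. This gives
\begin{equation}\label{Ru}
\log R_u\le\sum_{v\ne u}\frac{\nu_{uv}}{\nu_u}\log\gamma_v\le\frac{\sqrt{z/N_u}}{\gamma_u-1}.
\end{equation}

Assume for the moment that $\gamma_v\le2$ at all narrow nodes. We claim that $\Gamma\le C$. If $\Gamma=\gamma_u>2$, then $N_u\ge1/(K\Delta)$ and $\zeta\Delta\ge1/(eK)$. From \eqref{Ru} and $z\le e\zeta\Gamma$ we get $R_u\le C$. Since $f_u>1/2$, it follows that $p_u/N_u\ge c\Delta$, and therefore $m_u\ge c$. Now \eqref{test} and (A3), with $A=\{u\}$ and $A'=\cV$, prove the claim.

By \eqref{energy}, $\sum_vN_v(\gamma_v-1)^2\le C/\Delta$. So the ordered set $\cV$ can be cut into a bounded number of intervals, each of which is a single node or satisfies $\sum N_v(\gamma_v-1)^2\le1/(4K\Delta)$. For an interval $I$ of the second kind, \eqref{overlap} and the Cauchy--Schwarz inequality give
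\[
\sum_{v\in I\setminus u}p_{v|u}(\gamma_v-1)\le1/2\qquad\text{for every }u .
\]
Sum \eqref{khas} with $t_v=\gamma_v-1$ one interval at a time, starting with the last. Each interval contributes a factor of at most $\max(2,\Gamma)$. The nodes before $u$ are treated in the same way. Hence $R_u\le C$ for every $u$, and
\begin{equation}\label{gamma}
f_v\le\gamma_v-1\le\frac{Cp_v}{N_v\Delta}.
\end{equation}
By (A2), the right side is $o(1)$ at narrow nodes. By continuity from $\zeta=0$, our temporary assumption thus holds for all $\zeta<\zeta_c$.

Now \eqref{gamma} and (A1) bound the products along paths, and the bounds extend to $\zeta_c$ by monotone convergence. If $\theta(\zeta_c)<1$, the implicit function theorem would solve \eqref{system} beyond $\zeta_c$. So $\theta(\zeta_c)=1$. We also have $\nu\asymp\zeta\mu$, and \eqref{overlap} gives
\begin{equation}\label{rows}
\sum_uB_{vu}^2\le Cm_v,\qquad \sum_u\kappa_{uv}\le Km_v .
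\end{equation}

It remains to prove the gap. Suppose that the second eigenvalue of $B(\zeta_c)$ tends to $1$ along a subsequence. In the span of the top two eigenvectors, choose a unit vector $\psi\perp\sqrt m$. By \eqref{rows}, $|\psi|\le C\sqrt m$. Its positive and negative parts thus satisfy $\langle\psi_+,\sqrt m\rangle=\langle\psi_-,\sqrt m\rangle\ge c$. Put $H=\psi_+/\sqrt m$. Then $m(H=0)\ge c$ and $m(H>c)\ge c$. Moreover,
\[
0\le\langle|\psi|,(1-B)|\psi|\rangle\le\langle\psi,(1-B)\psi\rangle\to0,
\]
so $\|(1-B)\psi_+\|\to0$. For small $t$, apply (A3) to $A=\{H\le t^2\}$ and its complement. With $\eta$ independent of $t$, we get
\[
t^2+o(1)\ge\langle\mathbf 1_A\sqrt m,B\psi_+\rangle\ge c\,t\,\big(\eta-K\,m(t^2<H\le t)\big).
\]
Fix a small $t_0<c\eta/4$. Among the first $\lceil2K/\eta\rceil$ of the numbers $t_0,t_0^2,t_0^4,\dots$, some $t$ has $m(t^2<H\le t)\le\eta/(2K)$. For this $t$ the displayed inequality eventually fails, a contradiction.
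\end{proof}

\begin{proof}[Proof of Lemma \ref{root}]
For $\tau\le1$ we have $b\asymp\sqrt{m/\Delta}$ and $z\asymp1/\Delta$. Also $\theta\ge c$ by \eqref{test}. Put $H(\pi)=\sum_{v\in\pi}h_v/\sqrt{N_v}$, so that $\dot\nu=(1+H)\nu$. Equations \eqref{linear} and \eqref{rows} give $h\le C\sqrt{m/\Delta}/(1-\theta)$. By (A1), it follows that $H\le C/(1-\theta)$, and hence $\|\dot B\|\le C/(1-\theta)$.

Let $\phi_\zeta\ge0$ be a unit top eigenvector of $B(\zeta)$, and define $\Phi_\zeta,\Psi_\zeta$ from it as before. By \eqref{rows}, $\phi_\zeta\le C\sqrt m\le C\sqrt\Delta\,b$. Consequently
\[
h=\sum_{j\ge0}B^jb\ge \frac{c\,\Delta^{-1/2}}{1-\theta}\,\phi_\zeta .
\]
We also have $\Psi_\zeta\le\Phi_\zeta^2\le C\Delta$ and $\int\Psi_\zeta\,d\nu=\theta$. H\"older's inequality gives
\[
C\sqrt\Delta\ge\int\Phi_\zeta\Psi_\zeta\,d\nu\ge\int\Psi_\zeta^{3/2}d\nu\ge\theta^{3/2}z^{-1/2}\ge c\sqrt\Delta .
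\]
The bounds on $\phi_\zeta$ and on this integral hold at $\zeta_c$ too. They give $\sigma\asymp\Delta^{1/2}$ and $\alpha=\langle\phi,b(\zeta_c)\rangle\asymp\Delta^{-1/2}$, and so the orders of $\rho$ and $\eps$.

For $\zeta<\zeta_c$ the function $\theta$ is locally Lipschitz, and almost everywhere
\[
\dot\theta=\langle\phi_\zeta,\dot B\phi_\zeta\rangle=\int\Psi_\zeta(1+H)\,d\nu\asymp\frac1{1-\theta}.
\]
Integration gives $1-\theta\asymp\sqrt\tau$. Integrating $H\le C\tau^{-1/2}$ gives the rest of \eqref{slow}.

In particular, $B=B(\zeta_c)(1+O(\sqrt\tau))$ entrywise. For small $\tau$ the spectral gap then gives $\|\phi_\zeta-\phi\|=O(\sqrt\tau)$ and
\begin{equation}\label{resolvent}
(1-B)^{-1}=\frac{\phi\phi^T}{1-\theta}+O(1)\quad\text{in operator norm}.
\end{equation}
Insert this into $h=b+B(1-B)^{-1}b$ and use \eqref{rows}. We obtain $h_v=\alpha\phi_v/(1-\theta)+O(\sqrt{m_v/\Delta})$, and hence $H=\alpha\Phi/(1-\theta)+O(1)$. Therefore
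\[
\dot\theta=\frac{\alpha\sigma}{1-\theta}+O(1),\qquad \dot z=\frac{\alpha^2}{1-\theta}+O(1/\Delta).
\]
As $\tau\to0$, integration yields $1-\theta\sim\sqrt{2\alpha\sigma\tau}$ and $z(\zeta_c)-z\sim\sqrt{2\alpha^3\tau/\sigma}$, uniformly in the network. Since $\rho^3=2\alpha^3/\sigma$ and $2\alpha\sigma/\rho=4\eps^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{propagator}]
Write $\cD=\cD_0+UU^T$. Here column $v$ of $U$ has the two nonzero entries
\[
U_{(v,+),v}=\sqrt{N_v\gamma_v\gamma'_vx_vx_v'},\qquad U_{(v,-),v}=\sqrt{N_v\gamma_v\gamma'_vy_vy_v'} .
\]
The block of $\cD_0$ at $v$ has zero diagonal and off-diagonal entries $N_v\bar\gamma_v$, where
\begin{equation}\label{bargamma}
\bar\gamma_v=\gamma_v\gamma_v'\big(1-\sqrt{f_vf_v'}\big)=\sqrt{\gamma_v\gamma_v'}\,\Big(1+\gamma_v\gamma_v'\big(\sqrt{f_v}-\sqrt{f_v'}\big)^2\Big)^{1/2}.
\end{equation}
The matrix $\cA\cD_0$ is nilpotent because the network is acyclic. The sum $\bar\cG=\sum_\ell\cA(\cD_0\cA)^\ell$ is the matrix $\cG$ formed with $\bar\gamma$ in place of $\gamma$. Put $\bar B=U^T\bar\cG U$. If $\|\bar B\|<1$, regrouping the nonnegative terms of \eqref{prop} shows that the series converges, and
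\begin{equation}\label{woodbury}
\cP=\bar\cG+\bar\cG U(1-\bar B)^{-1}U^T\bar\cG,\qquad \det(1-\cA\cD)=\det(1-\bar B).
\end{equation}

If $\zeta=\zeta'$, then $\bar\gamma=\gamma$, and $\bar B=B(\zeta)$ by \eqref{nu}. At $\zeta_c$, equation \eqref{nu} and $\nu\asymp\zeta_c\mu$ give
\begin{equation}\label{Gbound}
G_{uv}y_v\le Cy_u\frac{p_{v|u}}{N_v},\qquad x_uG_{uv}\le Cx_v\frac{p_{u|v}}{N_u}\qquad(u<v).
\end{equation}
By \eqref{overlap}, row $\omega$ of the critical matrix $\cG U$ therefore has Euclidean norm at most $C\sqrt\Delta\,g(\omega)$. All entries increase with $\zeta$. So \eqref{Pbound} follows from \eqref{woodbury} and \eqref{slow}.

Now fix $s,s'$. Since $f_v'/f_v=1+O(\eps)$ and $\sum_{v\in\pi}f_v\le C$, the last factor in \eqref{bargamma} multiplies to $1+O(\eps^2)$ along any route. The contribution of a route to $\bar B_{uv}$ is thus $1+O(\eps^2)$ times the geometric mean of its contributions to $B(\zeta)_{uv}$ and $B(\zeta')_{uv}$. These two have ratio $1+O(\eps)$. Hence, entrywise,
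\[
\bar B=\tfrac12\big(B(\zeta)+B(\zeta')\big)\big(1+O(\eps^2)\big)=B(\zeta_c)\big(1+O(\eps)\big).
\]
By the spectral gap, any symmetric $B'$ with $\|B'-B(\zeta_c)\|=O(\eps)$ has top eigenvalue $\langle\phi,B'\phi\rangle+O(\eps^2)$. So Lemma \ref{root} gives
\[
1-\|\bar B\|=1-\tfrac12\big(\theta(\zeta)+\theta(\zeta')\big)+O(\eps^2)\sim\eps(\sqrt s+\sqrt{s'}),
\]
and \eqref{resolvent} holds for $\bar B$. The entries of $\bar\cG U$ are $1+O(\eps)$ times their critical values. This proves \eqref{Pasym} with $\chi=\cG U\phi$ evaluated at $\zeta_c$. The row bound gives $\chi\le C\sqrt\Delta\,g$.

The series in \eqref{cycle} equals $-\log\det(1-\bar B)$. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\bar B$. As $\tr\bar B=0$, the series equals $-\sum_i(\log(1-\theta_i)+\theta_i)$. By \eqref{rows}, the Hilbert--Schmidt norms of $B(\zeta_c)$ and $\bar B-B(\zeta_c)$ are $O(1)$ and $O(\eps)$. The derivative of $\log(1-x)+x$ is $O(|x|)$ on $[-1,1-c]$. By the Hoffman--Wielandt inequality, the sum over $i\ge2$ is within $O(\eps)$ of its critical value. The term $i=1$ now gives \eqref{cycle}.

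To prove \eqref{cubic}, work at $\zeta_c$. Put
\[
t_v=\gamma_v-1,\qquad \Phi_v^+=\sum_{u>v}\frac{\nu_{uv}}{\nu_v}\varphi_u,\qquad \Phi_v^-=\sum_{u<v}\frac{\nu_{uv}}{\nu_v}\varphi_u .
\]
Then $\chi_+=y_v\Phi_v^+$ and $\chi_-=x_v\Phi_v^-$, and the eigenvector equation reads $\varphi_v=t_v(\Phi_v^++\Phi_v^-)$. Since $\gamma_vx_vy_v=t_v$, the left side of \eqref{cubic} is
\begin{multline*}
\sum_vN_v\Big[t_v^3\big((\Phi_v^+)^3+(\Phi_v^-)^3\big)+3t_v^2(1+t_v)\Phi_v^+\Phi_v^-(\Phi_v^++\Phi_v^-)\Big]\\
=\sum_vN_v\varphi_v^3+3\sum_v\nu_v\varphi_v\Phi_v^+\Phi_v^- .
\end{multline*}
On the other hand, $\Phi\Psi=2\sum_{u\ne v}\varphi_v^2\varphi_u+6\sum_{u<v<u'}\varphi_u\varphi_v\varphi_{u'}$, with all nodes on $\pi$. Integrate against $\nu$, using the eigenvector equation for the first sum and the Markov property for the second. This shows that the last display equals $\sigma/2=\eps^{3/2}$.
\end{proof}

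\begin{proof}[Proof of Lemma \ref{collision}]
The sum vanishes unless each edge of $J$ joins an outgoing half-edge to an incoming one and the resulting orientation of $J$ is acyclic. Choose a vertex with no outgoing edge in $J$. Suppose that it has $d_+$ outgoing and $d_-$ incoming half-edges, and $2d_0$ mixed corners. Then it has $d_+-d_0$ corners with two outgoing sides and $d_--d_0$ corners with two incoming sides. Put
\[
j=d_++d_--d_0\ge\max(d_+,d_-)\ge2 .
\]
This is the number of paths that collide at the vertex.

Let $i\le j$ edges of $J$ enter the vertex, from vertices labelled $u_1,\dots,u_i$. The factors that depend on its label $v$ multiply to
\[
N_v\gamma_v^{d_++d_-}x_v^{j-i}y_v^j\prod_{l=1}^iG_{u_lv}
\le C^{d_++d_-}\,N_v\Big(\frac{p_v}{N_v\Delta}\Big)^{j-i}\prod_{l=1}^i\Big(y_{u_l}\frac{p_{v|u_l}}{N_v}\mathbf 1_{v>u_l}\Big),
\]
by \eqref{gamma} and \eqref{Gbound}. There are $j\ge2$ factors of the form $p_{v|u}/N_v$. Apply the second inequality of \eqref{overlap} to two of them and the first inequality to the rest. The sum over $v$ is then at most
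\[
C^{d_++d_-}\Delta^{i-1}\prod_{l=1}^ig(u_l,+).
\]
The half-edges at $u_1,\dots,u_i$ now carry the factor $g$, exactly as half-edges outside $J$ do. So we may remove the vertex and repeat the argument. The exponents $i-1$ add up to $|J|-V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{large}]
Let $k=|\bk|$. Take real Gaussian weights, and treat the variances of all connections between neurons as separate variables. Feed an independent standard real Gaussian vector $\mathbf g$ into the network. Given the earlier signals, the signal at neuron $i$ is centered Gaussian with variance $\sum_{i'}a_{i'i}\mathbf h_{i'}^2$. Hence $\|Y\mathbf g\|^2$ has the law of a sum, over paths of neurons, of $\prod a\prod_i\mathsf g_i^2$ with independent standard Gaussians $\mathsf g_i$. Thus
\begin{equation}\label{polymer}
\E\|Y\mathbf g\|^{2k}=\sum_{k\text{ paths of neurons}}\ \prod a\ \prod_i(2j_i-1)!!,
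\end{equation}
where $j_i$ is the number of these paths through $i$.

Now integrate over $\mathbf g$ first. By Wick's formula, the left side dominates $\frac{k!}{r!\,k^r}\E\prod_l\tr S^{k_l}$ coefficient by coefficient. A monomial $\prod a$ determines the numbers $j_i$, and
\[
{\rm rep}\le\sum_i(j_i-1)_+=E+k-V^* .
\]
For $\Theta\ge1$, it follows that
\begin{equation}\label{theta}
\sum_{\rm maps}\Theta^{E+k-V^*}\prod a\le\frac{r!\,k^r}{k!}\ \E\prod_i\Theta^{(j_i-1)_+}(2j_i-1)!! .
\end{equation}
The expectation is over $k$ independent paths with law $\mu$, each choosing a uniform neuron in every node it visits.

Add these paths one at a time. Visiting a neuron that has been visited $j$ times multiplies the product by at most $1+3\Theta j$. After averaging over the neuron in node $v$, this factor is at most $1+t_v$, where $t_v=3\Theta J_v/N_v$ and $J_v$ counts the earlier paths through $v$. By (A1), $\sum_{v\ne u}p_{v|u}t_v\le3\Theta kK\Delta$. So \eqref{khas} gives
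\begin{equation}\label{twok}
\E\prod_i\Theta^{(j_i-1)_+}(2j_i-1)!!\le2^k\qquad\text{if }1\le\Theta\le\frac1{6Kk\Delta}.
\end{equation}
Choose $\Theta=1/(6Kk\Delta)$, which is at least $c/\eps$. The sum in the lemma is then at most
\[
\lambda^{-k}(L/\Theta)^{k+\rho}\,\frac{2^kr!\,k^r}{k!}\le C^k(L/\Theta)^\rho\le(C\eps)^\rho ,
\]
because $1/(\lambda\Theta)\le Ck$ and $k\le T\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
\begin{proof}
We have $\gamma_v=1+\zeta p_v/N_v+O(\zeta^2)$, so $z=\zeta+\Delta\zeta^2+O(\zeta^3)$. By \eqref{trees} and the positivity of all Wick terms, $\E\tr S^2\ge\Delta$.

The bound \eqref{twok} uses only (A1). With $k=4$ and $\Theta=1$, it combines with \eqref{polymer} and Jensen's inequality to give
\[
\E(\tr S^2)^2\le\E(\tr S)^4\le\E\|Y\mathbf g\|^8\le16
\]
for real weights. The bound on $\E(\tr S)^4$ also holds for complex weights, whose Wick terms form a subset of the real ones.

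By the Paley--Zygmund inequality, $\mathbb P(\tr S^2\ge\Delta/2)\ge\Delta^2/64$. Put $A=128/\Delta^2$. By Markov's inequality, $\mathbb P(\tr S>A)\le\Delta^2/128$. So, with probability at least $\Delta^2/128$, we have $\lambda_1\ge\Delta/(2A)$ and $\lambda_j\le A/j$ for all $j$. Any fixed $j$ larger than the limit of $4A^2/\Delta$ has the required property. Finally, \eqref{limit} with $\rho\to\infty$ would force $\lambda_j/\lambda_1\to1$ in probability.
\end{proof}

\subsection{Proof of Theorem \ref{examples}}
\begin{proof}
We check the hypotheses of Theorem \ref{main}.

\medskip\noindent{\bf Step 1: Skip connections.}
The path is a renewal process with step law $q$, conditioned to visit $M$. By the renewal theorem and $q(1)>0$, its renewal probabilities are bounded below. So $c\le p_{ij}\le1$ for all $i,j$. Thus $\Delta\asymp\sum_jN_j^{-1}$, condition (A1) holds, and there are no narrow nodes if $K$ is large. Moreover $\kappa_{uv}\ge c\,m_um_v$ for $u\ne v$, and $\max_vm_v\le1-c$.

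Let $A,A'$ be as in (A3). A node $u\in A\setminus A'$ pairs with every node of $A'$. A node $u\in A\cap A'$ pairs, in one order or the other, with every $v\ne u$. So the sum in (A3) is at least $c\,\delta\min(\delta,c)/2$. This proves (i).

\medskip\noindent{\bf Step 2: A criterion for (A3).}
Call distinct nodes \emph{$\eta$-neighbours} if $p_{uv}\ge\eta p_up_v$. Suppose that for each $\delta>0$ there are $\eta>0$ and a set $\cV'$ with $m(\cV')\ge1-\delta$, such that the common $\eta$-neighbours of any two nodes of $\cV'$ have mass at least $\eta$. Then (A3) holds.

Indeed, let $A\cup A'=\cV$ and $m(A),m(A')\ge2\delta$. The triples $(u,v,u')$ with $u\in A\cap\cV'$, $u'\in A'\cap\cV'$ and $v$ a common neighbour have mass at least $\delta^2\eta$. In each of them, $(u,v)$ or $(v,u')$ lies in $A\times A'$. So the sum in (A3) is at least $\delta^2\eta^2/2$.

\medskip\noindent{\bf Step 3: Variance profiles.}
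Take one node for each neuron. The path is a stationary Markov chain with transition matrix $P$ or $P^T$. Hence $p_v=1/n$ and $\Delta=(M+1)/n$, and (A2) follows from $M\to\infty$. For a node $u$, the sum in (A1) is at most $(M+2\mathfrak t)/n\le2\Delta$. For $u=*$ it equals $\Delta$.

The terms of the series $\mathfrak t$ are nonincreasing, so they are at most $1/2$ for $j\ge M/5$. Nodes whose layers are at least $M/5$ apart are therefore $\frac12$-neighbours. Any two nodes have at least $M/5-1$ full layers of common neighbours, and Step 2 gives (A3).

The solution of \eqref{system} is constant in $v$. Before normalization it satisfies $\gamma-1=\zeta\gamma^{M+1}$. The critical value is $\gamma=1+1/M$, where $\varphi\equiv1$ and $z=n/M$. This gives the stated $\lambda$ and $\rho$, and proves (ii).

\medskip\noindent{\bf Step 4: Local connectivity.}
The path is a random walk with independent coordinates. Let $q_j$ be its law at time $j$. Wrapping a unimodal law on $\mathbb Z$ onto $\mathbb Z/Q\mathbb Z$ increases its maximum by at most $1/Q$. So, for $1\le j\le2M$, the local limit theorem gives
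\[
\max_xq_j(x)\le Cj^{-D/2},\qquad q_j(x)\ge c_Rj^{-D/2}\quad\text{if }|x|\le R\sqrt j .
\]
Hence $N\Delta=\sum_{j=0}^Mq_{2j}(0)$ is of order $\sqrt M$, $\log M$ or $1$, for $D=1$, $D=2$ or $D\ge3$ respectively. Thus $\Delta\to0$, and there are no narrow nodes.

The upper bound on $q_j$ controls the nodes after $u$ in (A1), and also the case $u=*$. For the nodes before $u$ we need a bound on bridges. Consider one coordinate on $\mathbb Z$, conditioned on its value at time $j$. An exponential tilt does not change the bridge, and it can be chosen to make that value the mean. Up to integer translations, the tilted step laws form a compact family of discrete Gaussians, on which the local limit theorem is uniform. So the bridge at time $0<i<j$ has a log-concave law with maximum at most $C\min(i,j-i)^{-1/2}$, whatever the endpoint. A bridge on the torus is a mixture of wrapped bridges. Its one-point probabilities are therefore at most $C\min(i,j-i)^{-D/2}$. Summing over $i$ proves (A1).

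For (A3), take $\cV'=\{(j,x):|x|\le R\sqrt j\}$. Its complement has mass $O(R^{-2})$. For $u=(i,x)$ and $v=(j,y)$ in $\cV'$ with $i<j$ and $j-i\ge tj$,
\[
\frac{p_{uv}}{p_up_v}=\frac{q_{j-i}(y-x)}{q_j(y)}\ge c(R,t).
\]
For a given $i$ and $t\le1/2$, the layers $j\ne i$ with $|j-i|<t\max(i,j)$ have total mass $O(t)$. Layer $j$ has mass proportional to $q_{2j}(0)\le1$, and $q_{2j}(0)\ge c$ for $j=0,1,2$. So the complement of any two layers has mass at least $c$. Taking $R$ large and $t$ small, we see that the criterion of Step 2 holds. This proves (iii).
\end{proof}

\end{document}
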